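# Sharp gaps between hidden tail indices in financial networks with Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ assets with equivalent Pareto-type tails and a nonsingular Gaussian copula. The probability that at least $k$ of them exceed a high level decays with an index $\alpha_k$. Das and Fasen-Hartmann proved that $\alpha_1<\dots<\alpha_d$, and we study how far this can be strengthened. For $2\le i<j\le d$, let $c(i,j)$ be the best constant in
$$\alpha_j/\alpha_i-1\ \ge\ c(i,j)\,(\alpha_j/\alpha_1-1).$$
It vanishes exactly when $j\le 2i-2$, equals $\sin^2(\pi/(4i-2))$ at $j=2i-1$, and has order $(j-2i+2)/(ij)$ uniformly for $j\ge 2i-1$. If $j\ge Ki$, where $K$ is a large absolute constant, it equals its value $(j-i)/(i(j-1))$ for equicorrelated assets. We also characterize the groups of indices that can merge to common finite limits. With correlations bounded away from one, the $d$ indices can merge into $1+\lceil\log_2 d\rceil$ values and no fewer. The gaps pass to the banks of a bipartite network whose weights are bounded, nonnegative and independent of the assets, where they bound a CoVaR exponent.

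**Keywords:** bipartite graph, CoVaR, Gaussian copula, hidden regular variation, Marshall-Olkin copula, multiple packing, risk contagion.

## 1. Introduction

A financial crisis becomes systemic when distress spreads from a few institutions to many. One model for this is a bipartite network in which $q$ banks hold $d$ heavy-tailed assets [5, 8, 13]. The asset losses form a vector $\mathbf Z$, the holdings form a nonnegative matrix $\mathbf A$, and the banks lose $\mathbf X=\mathbf A\mathbf Z$. When the assets are asymptotically independent, simultaneous large losses are described by the *hidden tail indices* $\alpha_k$ in
$$\mathbb P(Z_{(k)}>t)=t^{-\alpha_k+o(1)},\qquad t\to\infty, \tag{1.1}$$
where $Z_{(k)}$ is the $k$-th largest loss.

Suppose that at least $i$ assets exceed a high level, an event of small probability $\gamma$. The conditional probability that at least $j>i$ assets exceed it is $\gamma^{\alpha_j/\alpha_i-1+o(1)}$. A small gap between $\alpha_i$ and $\alpha_j$ therefore means that a crisis escalates easily. For two assets, the reciprocal of this exponent is the Extreme CoVaR Index (ECI) of Das and Fasen-Hartmann [5, Proposition 3.7].

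For a Gaussian copula with a positive-definite correlation matrix, they prove in [5, Proposition 2.6] that
$$\alpha_1<\alpha_2<\dots<\alpha_d. \tag{1.2}$$
This is how they verify the separation assumption of their network result [5, Theorem 4.3]. The indices themselves were computed in [6], and [7] shows that the exponents of two individual nested sets of assets may coincide. These results do not say how large the gaps in (1.2) must be.

All gaps vanish as the correlations tend to one, so we measure $\alpha_j/\alpha_i-1$ against $\alpha_j/\alpha_1-1$. The infimum $c(i,j)$ of their ratio is as follows.

| Range | $c(i,j)$ | Configuration |
|---|---|---|
| $j\le 2i-2$ | $0$ | antipodal pairs |
| $j=2i-1$ | $\sin^2\frac{\pi}{4i-2}$ | regular polygon |
| $j\ge 2i-1$ | between $\frac18$ and $14$ times $\frac{j-2i+2}{ij}$ | orthogonal polygons or simplex |
| $j\ge Ki$ | $\frac{j-i}{i(j-1)}$ | regular simplex |

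Thus a Gaussian crisis of size $i$ can grow to size $2i-2$ at an arbitrarily small relative cost in the exponent, but it cannot grow to size $2i-1$ in this way.

We reduce the problem to multiple packings of spherical caps in unrestricted dimension, a subject going back to Blachman and Few [4]. The case $i=2$ is Rankin's bound [16]. The closest earlier result that we know is due to Alon, Bukh and Polyanskiy [1]. In our notation, they show for fixed $i$ and $j\to\infty$ that $1/i-c(i,j)$ lies between the orders $j^{-1}$ and $j^{-2i/(i^2-i+2)}$. Our estimates are uniform in $i$ and $j$, and include the transition at $j\approx 2i$.

The lower bounds in the two middle rows are short deductions from the zone theorem of Jiang and Polyanskii [12] and the strong polarization inequality of Martínez and Ortega-Moreno [14]. The last row needs a separate argument. It combines a conformal choice of centre, an idea familiar from Hersch [11], with a selection procedure guided by a potential, in the spirit of Batson, Spielman and Srivastava [3].

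Section 2 gives the results for the Gaussian copula and, for comparison, the sharp bound for the Marshall-Olkin copula. Section 3 treats networks and CoVaR, and Section 4 concludes. The proofs are in the appendix.

**Notations.** We write $\mathbb I_d=\{1,\dots,d\}$, and $z_{(1)}\ge\dots\ge z_{(d)}$ for the ordered components of a vector. Norms and balls are Euclidean, and the ambient dimension is finite but unrestricted. Families of points may contain repetitions. A regular simplex is a family of $j$ unit vectors with pairwise inner products $-1/(j-1)$.

## 2. Hidden tail indices

### 2.1. Preliminaries: tail indices and smallest balls

As in [5], write $\mathbf Z\in\text{P-GC}(\alpha,\theta,\Sigma)$ if the copula of $\mathbf Z$ is Gaussian with positive-definite correlation matrix $\Sigma$, and the margins are continuous, strictly increasing on their supports, and satisfy $\mathbb P(Z_s>t)\sim\theta t^{-\alpha}$. By [5, Proposition 2.5], for non-empty $S\subseteq\mathbb I_d$,
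$$\mathbb P(Z_s>t\ \ \forall s\in S)=t^{-\alpha\gamma_S+o(1)},\qquad \gamma_S=\min_{\mathbf z\ge\mathbf 1}\mathbf z^\top\Sigma_S^{-1}\mathbf z. \tag{2.1}$$
Hence (1.1) holds with $\alpha_k=\alpha\min_{|S|=k}\gamma_S$. In particular, $\alpha_1=\alpha$.

For a family $\mathbf p$ of points, let $r_k(\mathbf p)$ be the least radius of a closed ball containing $k$ of them. For a family $\mathbf v=(v_1,\dots,v_d)$ of unit vectors, let
$$\kappa_k(\mathbf v)=\max_{\|x\|\le1}\big(\langle x,v_1\rangle,\dots,\langle x,v_d\rangle\big)_{(k)}\ \ge 0.$$

**Lemma 2.1.** *For unit vectors, $r_k(\mathbf v)^2=1-\kappa_k(\mathbf v)^2$. If $\mathbf Z\in\text{P-GC}(\alpha,\theta,\Sigma)$ and $\Sigma$ is the Gram matrix of $\mathbf v$, then $\alpha/\alpha_k=\kappa_k(\mathbf v)^2$.*

For $2\le i<j$, define
$$c(i,j)=\min\{\kappa_i(\mathbf v)^2:\ \mathbf v\text{ is a family of } j \text{ unit vectors}\}.$$
The minimum exists because the vectors may be taken in $\mathbb R^j$. It is nondecreasing in $j$.

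### 2.2. Gaps under Gaussian copula

**Theorem 2.2.** *Let $\mathbf Z\in\text{P-GC}(\alpha,\theta,\Sigma)$ and $2\le i<j\le d$. Then*
$$\frac{\alpha_j}{\alpha_i}-1\ \ge\ c(i,j)\Big(\frac{\alpha_j}{\alpha}-1\Big). \tag{2.2}$$
*The constant cannot be increased for any $d\ge j$. For $d=j$, it cannot be increased even if $\alpha_j/\alpha\in(1,\infty)$ is prescribed.*

**Theorem 2.3.** *Let $2\le i<j$.*

*(a) If $j\le 2i-2$, then $c(i,j)=0$.*

*(b) We have $c(i,2i-1)=\sin^2\big(\pi/(4i-2)\big)$.*

*(c) If $j\ge 2i-1$, then*
$$\frac{j-2i+2}{8ij}\ \le\ c(i,j)\ \le\ \frac{14\,(j-2i+2)}{ij}.$$

**Example 2.4.** Let $d=5$, and let $\Sigma$ approach the matrix with entries $\frac12+\frac12\cos(2\pi(s-t)/5)$. Then $\alpha_5\to2\alpha$ and $\alpha_5/\alpha_3-1\to\sin^2(\pi/10)\approx0.095$, the least possible gap for this value of $\alpha_5$. The model with all correlations equal to $3/8$ also has $\alpha_5=2\alpha$, but its gap is $1/6$.

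Many gaps can close at once. The next result shows that the threshold in Theorem 2.3 is the only obstruction.

**Theorem 2.5.** *For integers $1\le n_0<n_1<\dots<n_L=d$, the following are equivalent.*

*(i) There is a sequence of $d$-dimensional P-GC models with tail index $\alpha$ along which each $\alpha_k$ has a finite limit $\alpha_k^*$, and $\alpha_k^*<\alpha_{k+1}^*$ holds exactly for $k\in\{n_0,\dots,n_{L-1}\}$.*

*(ii) We have $n_l\le 2n_{l-1}$ for $l=1,\dots,L$.*

**Remark 2.6.** We have $\alpha_2=2\alpha/(1+\max_{s\ne t}\Sigma_{st})$. If the correlations stay bounded away from one, then $n_0=1$, and there are at least $1+\lceil\log_2d\rceil$ distinct limits. This number is attained by the pattern
$$\alpha_1^*<\alpha_2^*<\alpha_3^*=\alpha_4^*<\alpha_5^*=\dots=\alpha_8^*<\alpha_9^*=\cdots .$$

Once $j$ exceeds a fixed multiple of $i$, the constant is again explicit.

**Theorem 2.7.** *There is an absolute constant $K$ such that for all $i\ge2$ and $j\ge Ki$,*
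$$c(i,j)=\frac{j-i}{i(j-1)},$$
*and only the regular simplex attains this value.*

Define the *implied correlation* $\varrho_k$, for $k\ge2$, by $\alpha_k=\alpha k/(1+(k-1)\varrho_k)$. It is the common correlation that would give $k$ assets the index $\alpha_k$.

**Corollary 2.8.** *Let $\mathbf Z\in\text{P-GC}(\alpha,\theta,\Sigma)$, $i\ge2$ and $Ki\le j\le d$. Then $\varrho_j\le\varrho_i$. Equality implies that $\Sigma_S$ is an equicorrelation matrix for some $S$ with $|S|=j$.*

**Remark 2.9.**

(a) A linear threshold is necessary, and $K$ must exceed $2$. The simplex value is positive for $j>i$ and at least $1/(2i)$ for $j\ge2i-1$. By Theorem 2.3, $c(i,j)$ is strictly smaller whenever $i<j<\frac{56}{27}(i-1)$.

(b) Our proof gives a very large $K$, which we have not computed.

### 2.3. Gaps under Marshall-Olkin copula

The model $\text{P-MOC}(\alpha,\theta,\Lambda)$ of [5] has the same margins. It has rates $\lambda_T>0$ for $\emptyset\ne T\subseteq\mathbb I_d$, and survival copula
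$$\widehat C(\mathbf u)=\prod_T\ \min_{s\in T}u_s^{\eta_s^T},\qquad \eta_s^T=\lambda_T\Big/\sum_{J\ni s}\lambda_J .$$

**Proposition 2.10.** *Let $\mathbf Z\in\text{P-MOC}(\alpha,\theta,\Lambda)$ and $2\le i<j\le d$. Let $f$ be the linear interpolation of $f(n)=1-\binom{j-n}{i}/\binom ji$, $n=0,\dots,j$. Then the indices in (1.1) exist, and*
$$\alpha_i/\alpha_j\le f(j\alpha/\alpha_j).$$
*For $d=j$ and each $y\in[1,j]$, there is a sequence of such models with $\alpha_j/\alpha\to y$ and $\alpha_i/\alpha_j\to f(j/y)$.*

**Remark 2.11.** Let $d=j$ and $1<y<\infty$. Marshall-Olkin indices $\alpha_i$ and $\alpha_j$ can merge at the value $y\alpha$ if and only if $y\le j/(j-i+1)$. Gaussian indices can do so if and only if $j\le2i-2$, whatever the value of $y$.

## 3. Risk contagion in a bipartite network

We use the definitions of [5]:
$$\mathrm{VaR}_\gamma(Y)=\inf\{y:\mathbb P(Y>y)\le\gamma\},$$
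$$\mathrm{CoVaR}_{\gamma_1|\gamma_2}(Y_1|Y_2)=\inf\{y:\mathbb P(Y_1>y\mid Y_2>\mathrm{VaR}_{\gamma_2}(Y_2))\le\gamma_1\}.$$
Overlapping portfolios can destroy the strict inequalities (1.2) at the level of banks. The bound (2.2) survives.

**Proposition 3.1.** *Let $\mathbf Z\in\text{P-GC}(\alpha,\theta,\Sigma)$ take values in $\mathbb R_+^d$. Let $\mathbf A\in\mathbb R_+^{q\times d}$ be a bounded random matrix, independent of $\mathbf Z$, with almost surely no zero row. Put $\mathbf X=\mathbf A\mathbf Z$.*

*(a) There are $\alpha=\alpha_1^X\le\dots\le\alpha_q^X<\infty$ with $\mathbb P(X_{(k)}>t)=t^{-\alpha_k^X+o(1)}$.*

*(b) Let $1\le i<j\le q$ and $\beta_{ij}=\alpha_j^X/\alpha_i^X-1$. For $\beta>0$, as $\gamma\downarrow0$,*
$$\frac{\mathrm{CoVaR}_{\gamma^\beta|\gamma}(X_{(j)}|X_{(i)})}{\mathrm{VaR}_\gamma(X_{(i)})}\longrightarrow\begin{cases}0,&\beta<\beta_{ij},\\ \infty,&\beta>\beta_{ij}.\end{cases}$$

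*(c) For $2\le i<j\le q$, we have $\beta_{ij}\ge c(i,j)\,\beta_{1j}$. No larger constant is valid for all such networks.*

**Remark 3.2.** The proof shows that $\beta_{1j}>0$ if and only if, almost surely, no asset is held by $j$ banks. In that case escalation from $i$ to $j\ge2i-1$ distressed banks is polynomially unlikely in $\gamma$, however the portfolios overlap otherwise.

## 4. Conclusion

We have described how far the strict ordering (1.2) can be improved.

(i) A uniform relative gap between $\alpha_i$ and $\alpha_j$ exists exactly when $j\ge2i-1$. Its order is known throughout this range, and it passes to networks with bounded weights.

(ii) Equicorrelated assets minimize the gap when $j\ge Ki$, but not when $i$ is large and $j$ is close to $2i$.

For $i\ge3$, we have not determined the exact value of $c(i,j)$ in the range $2i\le j<Ki$. The least admissible $K$ also remains open.

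## Appendix A: Proofs of Section 2

Theorem 2.7 and Corollary 2.8 are proved in Appendix B. We use two known results.

**Lemma A.1.** *Let $v_1,\dots,v_n\in\mathbb R^n$ be unit vectors, $n\ge2$.*

*(a) ([12]; in this form, [15].) Some unit vector $x$ satisfies $|\langle x,v_s\rangle|\ge\sin(\pi/(2n))$ for all $s$.*

*(b) ([14]; see also [2].) Some unit vector $x$ satisfies $\sum_s\langle x,v_s\rangle^{-2}\le n^2$.*

Since (b) is recent, we recall the argument of [14]. By approximation and compactness, assume that the Gram matrix $G$ is positive definite. The equations $y_s(Gy)_s=1$, $s\in\mathbb I_n$, have a solution in each open orthant, namely the minimizer there of $y^\top Gy/2-\sum_s\log|y_s|$. Put $x=\sum_sy_sv_s$ and $\Pi(x)=\prod_s\langle x,v_s\rangle$. At each solution $\|x\|^2=n$, and the Jacobian $J$ of the system and the Laplacian of $\Pi$ satisfy
$$J/\Pi=\det\big(I+\operatorname{diag}(y)^2G\big)>0,\qquad \nabla^2\Pi/\Pi=n-\sum_s\langle x,v_s\rangle^{-2}.$$
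For $n$ quadrics with $2^n$ simple common zeros, the Euler–Jacobi theorem [10, p. 671] gives $\sum g/J=0$ over the zeros, for every polynomial $g$ of degree less than $n$. Take $g=\nabla^2\Pi$. At some solution $\nabla^2\Pi/\Pi\ge0$, and $x/\sqrt n$ proves (b).

*Proof of Lemma 2.1.* Let $v$ be a unit vector. If $\|x\|\le1$ and $\langle x,v\rangle\ge\kappa\ge0$, then $\|v-\kappa x\|^2\le1-\kappa^2$. Conversely, if $\|v-z\|\le r<1$, then $z\ne0$ and
$$\langle z,v\rangle\ge\tfrac12(1-r^2+\|z\|^2)\ge\|z\|\sqrt{1-r^2}.$$
This proves the first claim.

The least value of $\|x\|^2$ subject to $\langle x,v_s\rangle=z_s$, $s\in S$, is $\mathbf z^\top\Sigma_S^{-1}\mathbf z$. Hence
$$\gamma_S=\min\{\|x\|^2:\langle x,v_s\rangle\ge1\ \ \forall s\in S\}, \tag{A.1}$$
and $\min_{|S|=k}\gamma_S=\kappa_k(\mathbf v)^{-2}$. ∎

*Proof of Theorem 2.2.* By Lemma 2.1, (2.2) is the case $\mathbf p=\mathbf v$ of
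$$r_i(\mathbf p)^2\le(1-c(i,j))\,r_j(\mathbf p)^2. \tag{A.2}$$
We prove this for every family of at least $j$ points. The case $r_j=0$ is trivial. Otherwise translate, scale and relabel so that $r_j=1$ and $p_1,\dots,p_j$ lie in the unit ball. The vectors $\hat p_s=(p_s,\sqrt{1-\|p_s\|^2})$, $s\le j$, have unit length, so $i$ of them lie in a ball of squared radius $1-c(i,j)$. Dropping the last coordinate gives (A.2).

For sharpness, note that moving each point by at most $\varepsilon$ changes $r_k$ by at most $\varepsilon$. Let $\mathbf u$ attain $c(i,j)$. Orthonormal vectors show that $c(i,j)\le1/i<1$. Thus $r_i(\mathbf u)^2=1-c(i,j)>0$, and (A.2) forces $r_j(\mathbf u)=1$.

Let $d=j$ and prescribe $r=(1-\alpha/\alpha_j)^{1/2}\in(0,1)$. Approximate $\mathbf u$ by linearly independent unit vectors $\mathbf u'$, and put $v_s=(\lambda u_s',\sqrt{1-\lambda^2})$ with $\lambda=r/r_j(\mathbf u')<1$. The Gram matrix is positive definite, $r_j(\mathbf v)=r$, and $r_i(\mathbf v)^2/r^2\to1-c(i,j)$.

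If $d>j$, add $d-j$ points at distance greater than $2$ from each other and from $\mathbf u$. This leaves $r_i$ and $r_j$ unchanged. The map $p\mapsto(\varepsilon p,\sqrt{1-\varepsilon^2\|p\|^2})$ gives unit vectors with radii $\varepsilon r_k+O(\varepsilon^2)$. Perturb them by $O(\varepsilon^2)$ to make them linearly independent, and let $\varepsilon\downarrow0$. ∎

*Proof of Theorem 2.3.* (a) Take $j$ of the vectors $\pm e_1,\dots,\pm e_{i-1}$. Any $i$ of them include an antipodal pair, so $\kappa_i=0$.

(b) Let $j=2i-1$. Among the inner products in Lemma A.1(a), at least $i$ have the same sign. Hence $\kappa_i\ge\sin(\pi/(2j))$. For the regular $j$-gon, an arc containing $i$ vertices has length at least $2\pi(i-1)/j=\pi-\pi/j$, so equality holds.

(c) Put $m=j-2i+2\ge1$. For the vector $x$ of Lemma A.1(b), fewer than $m$ indices satisfy $\langle x,v_s\rangle^2<m/j^2$. At least $2i-1$ indices remain, and $i$ of their inner products have the same sign. Therefore $c(i,j)\ge m/j^2$, which gives the lower bound for $j\le4i$. For $j\ge4i$, monotonicity gives
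$$c(i,j)\ge c(i,4i)>\frac1{8i}. \tag{A.3}$$

If $m\ge j/14$, the upper bound follows from $c(i,j)\le1/i$. Otherwise put $M=\lceil j/2\rceil$, so that $M\ge i$ and $M/m>7$. Write $M=N_1+\dots+N_m$ with integers $N_k\ge\lfloor M/m\rfloor\ge7M/(8m)$. Inscribe regular $2N_k$-gons in the unit circles of $m$ mutually orthogonal planes. Their $2M\ge j$ vertices form $M$ antipodal pairs.

Suppose that $\langle x,v\rangle\ge1$ for $i$ vertices. These belong to different pairs, so at most $M-i\le(m-1)/2$ pairs have $|\langle x,v\rangle|<1$. Thus in at least $m/2$ polygons, every vertex satisfies $|\langle x,v\rangle|\ge1$.

In such a polygon, let $x_k$ be the projection of $x$ onto its plane. Some vertex is within angle $\pi/(2N_k)$ of a direction perpendicular to $x_k$, so $\|x_k\|\ge2N_k/\pi$. Consequently
$$\|x\|^2\ge\frac m2\Big(\frac{7M}{4\pi m}\Big)^2\ge\frac{49\,ij}{64\pi^2m}\ge\frac{ij}{14m},$$
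and $c(i,j)\le c(i,2M)\le14m/(ij)$. ∎

*Proof of Theorem 2.5.* Assume (i), and put $i=n_{l-1}+1$ and $j=n_l$. If $j=i$, then $n_l\le2n_{l-1}$ trivially. Otherwise $\alpha_i^*=\alpha_j^*>\alpha$, so (2.2) forces $c(i,j)=0$. Theorem 2.3 gives $j\le2i-2=2n_{l-1}$.

Assume (ii). We construct inductively $n_l$ points whose radii have the required pattern and whose norms all equal $r_{n_l}$. Start with $n_0$ copies of the origin. Suppose that $p_1,\dots,p_n$ have been constructed, with $n=n_{l-1}$ and common norm $R=r_n$. Put $s=n_l-n\le n$, choose $H>R$, and take
$$(p_1,H),\dots,(p_n,H),\qquad(-p_1,-H),\dots,(-p_s,-H).$$

These points have norm $R'=\sqrt{R^2+H^2}$. Any $n+1$ of them include an antipodal pair, so $r_{n+1}=\dots=r_{n+s}=R'>R$. A ball meeting both layers has radius at least $H>R$, and the second layer is congruent to part of the first. Hence $r_1,\dots,r_n$ are unchanged.

Scale the final family so that its common norm is less than one, and append a constant coordinate to obtain unit vectors. Approximate these by linearly independent unit vectors and apply Lemma 2.1. ∎

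*Proof of Proposition 2.10.* We use an averaging argument of Dawson–Sankoff type [9]. The sets $U_s=\bigcup_{T\ni s}\{T\}\times[0,\eta_s^T]$ have total length one. The exponent of $\mathbb P(Z_s>t\ \forall s\in S)$ is
$$\alpha\sum_{T:\,T\cap S\ne\emptyset}\ \max_{s\in S\cap T}\eta_s^T,$$
which is $\alpha$ times the length of $\bigcup_{s\in S}U_s$. Minimizing over $|S|=k$ gives $\alpha_k$.

Fix a minimizing set $S$ of size $j$. Choose a uniform point of $\bigcup_{s\in S}U_s$, and let $N$ count the sets $U_s$, $s\in S$, that contain it. Then $\mathbb EN=j\alpha/\alpha_j$. Averaging over the $i$-subsets of $S$ gives $\alpha_i/\alpha_j\le\mathbb Ef(N)$. Since $n\mapsto\binom ni$ is convex on the nonnegative integers, $f$ is concave, and $\mathbb Ef(N)\le f(\mathbb EN)$.

Now let $d=j$ and let $\lambda_T$ depend only on $|T|$. Then $\alpha_i/\alpha_j=\mathbb Ef(N)$, and $\mathbb P(N=n)$ is proportional to $\sum_{|T|=n}\lambda_T$. So $N$ can have any law with support $\mathbb I_j$. Let it approach the law on $\{\lfloor j/y\rfloor,\lceil j/y\rceil\}$ with mean $j/y$. ∎

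## Appendix B: Proofs of Theorem 2.7 and Corollary 2.8

For $1\le\ell<n$, put
$$\eta(n,\ell)=\Big(\frac{n-\ell}{\ell(n-1)}\Big)^{1/2}.$$
We prove a statement about half-spaces at unequal distances from the origin, because this form is preserved when the unit ball is sliced.

Constants are chosen in the following order: a small $\delta\le1/100$ (Step 4), a large integer $Q\ge3$ (Step 3), and finally $K$. Fix a nonincreasing $C^2$ function $\phi$ on $\mathbb R$ that is constant on $(-\infty,-1.1]$ and satisfies
$$\phi(h)=\big((1+\delta-h)_+/\delta\big)^Q,\qquad h\ge-1.$$
Then $\phi(1)=1$, and $\phi$ is convex on $[-1,\infty)$. With $\psi=-\phi'$, we have for $0<h<1+\delta$
$$\phi(h)=\frac{1+\delta-h}{Q}\,\psi(h)\le\psi(h),\qquad \phi''(h)\ge\frac Q2\,\psi(h). \tag{B.1}$$

The symbols $C$ and $O(\cdot)$ refer to absolute constants, independent of $\delta$ and $Q$. Constants $C_\phi$ may depend on $\phi$, but not on $K$, $n$ or $\ell$. We require from the start that $K\ge\max(8\sup\phi,\,2/\delta)$.

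**Proposition B.1.** *Let $\ell\ge1$, $n\ge K\ell$ and $\eta=\eta(n,\ell)$. Consider at most $n$ half-spaces*
$$H_a=\{x:\langle x,e_a\rangle\ge\eta h_a\},\qquad\|e_a\|=1,\quad h_a\in\mathbb R.$$
*If $\sum_a\phi(h_a)\ge n$, then some point of the closed unit ball lies in $\ell$ of them.*

*Proof.* We use induction on $\ell$. If $\ell=1$, then $\eta=1$ and some $h_a\le1$, so $x=e_a$ works.

Let $\ell\ge2$, so that $\eta^2<1/\ell\le1/2$, and suppose that the conclusion fails. Delete the half-spaces with $h_a\ge1+\delta$, and raise every $h_a<-1.1$ to $-1.1$. The result is still a counterexample, and $t_a=\eta h_a\in(-1,1)$.

**Step 1: choice of centre.** Use the Lorentz form $[(x,s),(y,t)]=\langle x,y\rangle-st$, and put $w_a=(e_a,t_a)/\sqrt{1-t_a^2}$. Then $[w_a,w_a]=1$, and every vector of Lorentz square one has this form. Moreover, $x\in H_a$ if and only if $[(x,1),w_a]\ge0$.

On the upper sheet of the hyperboloid $[o,o]=-1$, define
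$$t_a(o)=\frac{-[o,w_a]}{\sqrt{1+[o,w_a]^2}},\qquad\Phi(o)=\sum_a\phi\big(t_a(o)/\eta\big).$$
At $o_0=(0,1)$ we have $t_a(o_0)=t_a$, so $\Phi(o_0)\ge n$.

Let $o$ tend to infinity with limiting direction $(x,1)$, where $\|x\|=1$. If $x\notin H_a$, then $t_a(o)\to1$, and the $a$-th term eventually vanishes. Hence $\limsup\Phi\le\ell\sup\phi<n$ at infinity, and $\Phi$ attains its maximum.

Apply to the $w_a$ a Lorentz transformation taking a maximizer to $o_0$. It preserves the cone $\{\|x\|\le s\}$, so the new half-spaces again form a counterexample. Delete those with $h_a\ge1+\delta$; the point $o_0$ remains a maximizer. We keep the same notation, and write
$$\psi_a=\psi(h_a),\qquad\omega_a=1-\eta^2h_a^2\in(0,1].$$
If $h_a\ge-1.1$, then $\omega_a\ge1/3$. Otherwise $\psi_a=\phi''(h_a)=0$.

Let $u$ be a unit vector. Along the curve $\zeta\mapsto(u\sinh\zeta,\cosh\zeta)$, the first two derivatives of $t_a$ at zero are $-\omega_a\langle u,e_a\rangle$ and $t_a\omega_a(1-3\langle u,e_a\rangle^2)$. Maximality therefore gives
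$$\sum_a\psi_a\omega_ae_a=0, \tag{B.2}$$
$$\sum_a\phi''(h_a)\,\omega_a^2\langle u,e_a\rangle^2\le\eta^2\sum_a\psi_a\omega_ah_a\big(1-3\langle u,e_a\rangle^2\big). \tag{B.3}$$

Let $N=\{a:h_a\le0\}$ and $D=\sum_{a\notin N}\psi_ah_a$. By (A.3), $c(\ell,4\ell)>\eta^2/9$, so fewer than $4\ell$ indices have $h_a\le1/3$. The other indices contribute at least $n/2$ to $\sum_a\phi(h_a)$. By (B.1), $D\ge n/6$, and hence
$$D/\ell\ge K/6. \tag{B.4}$$

**Step 2: slicing.** Let $B$ be a set of $k\ge1$ indices and $E=\operatorname{span}\{e_b:b\in B\}$. Suppose that $\xi\in E$ satisfies
$$\|\xi\|^2\le2,\qquad\langle\xi,e_b\rangle\ge h_b\quad(b\in B). \tag{B.5}$$
Since $\|\eta\xi\|<1$, we have $k<\ell$. For $y\in E^\perp$ with $\|y\|\le1$, the point
$$x=\eta\xi+\sqrt{1-\eta^2\|\xi\|^2}\;y$$
lies in the unit ball and in every $H_b$, $b\in B$.

Let $z_a=\langle\xi,e_a\rangle$, and let $\sigma_a$ be the length of the projection of $e_a$ onto $E$. If $\sigma_a<1$, the condition $x\in H_a$ becomes $\langle y,e_a'\rangle\ge\eta(n-k,\ell-k)\,h_a'$ for a unit vector $e_a'\in E^\perp$, where
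$$h_a'=\chi\,\frac{h_a-z_a}{\sqrt{1-\sigma_a^2}},\qquad\chi=\Big(\frac{(\ell-k)(n-k-1)}{\ell(n-1)-(n-\ell)\|\xi\|^2}\Big)^{1/2}. \tag{B.6}$$
If $\sigma_a=1$, discard $H_a$ and set $\phi(h_a')=0$. Since $n-k\ge K(\ell-k)$, the induction hypothesis yields
$$\sum_{a\notin B}\phi(h_a')<n-k. \tag{B.7}$$

**Step 3: there are no cheap sets.** Call a non-empty set $B\supseteq N$ *cheap* if (B.5) holds for some $\xi\in E$ with $\|\xi\|^2\le(1-\delta)k$. Suppose that $B$ is cheap. Then
$$\chi^2\le\frac{\ell-k}{\ell-\|\xi\|^2}\le1-\frac{\delta k}\ell,\qquad\text{so}\qquad1-\chi\ge\frac{\delta k}{2\ell}.$$

Sum (B.3) over an orthonormal basis of $E$. Each of the at most $k$ indices in $N$ contributes at least $-C_\phi$ on the left and at most $C_\phi$ on the right. By (B.4), for large $K$,
$$\frac19\sum_{a\notin N}\phi''(h_a)\sigma_a^2\le\frac{kD}\ell+C_\phi k\le\frac{2kD}\ell .$$
Thus (B.1) gives
$$\sum_{a\notin N}\psi_a\sigma_a^2\le\frac{36\,kD}{Q\ell}. \tag{B.8}$$
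Using (B.2), the bound $|z_a|\le\sqrt2\,\sigma_a$, Cauchy–Schwarz and (B.8), we obtain
$$\sum_{a\notin B}\psi_az_a=-\sum_{b\in B}\psi_b\omega_bz_b+\eta^2\sum_{a\notin B}\psi_ah_a^2z_a\ \ge\ -C_\phi k-\frac{12D}{\ell\sqrt Q}. \tag{B.9}$$

Next, for $a\notin B$,
$$\phi(h_a')\ge\phi(h_a)+\psi_a\big[(1-\chi)h_a+\chi z_a-8\sigma_a^2\big]. \tag{B.10}$$
Indeed, if $\sigma_a^2>1/2$, the right side is negative by (B.1). If $\sigma_a^2\le1/2$, then $|z_a|\le1$ and $(1-\sigma_a^2)^{-1/2}\le1+\sigma_a^2$. Hence $h_a'\le\chi(h_a-z_a)+8\sigma_a^2$, and this upper bound is at least $-1$. Monotonicity and convexity of $\phi$ then give (B.10).

Summing (B.10) and using (B.8) and (B.9), we find
$$\sum_{a\notin B}\phi(h_a')\ge n-C_\phi k+\frac{kD}\ell\Big(\frac\delta2-\frac{12}{\sqrt Q}-\frac{288}Q\Big).$$
Choose $Q$ so that the bracket is at least $\delta/4$. For large $K$, the right side is at least $n$ by (B.4). This contradicts (B.7), so no cheap set exists.

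Three consequences follow.

- We have $N=\emptyset$. Otherwise $B=N$ is cheap, with $\xi=0$.
- Every $h_a>1-\delta$. Otherwise $\{a\}$ is cheap, with $\xi=h_ae_a$.
- We have $\langle e_a,e_b\rangle<4\delta$ for $a\ne b$. Otherwise $\{a,b\}$ is cheap, with $\xi=(1+\delta)(e_a+e_b)/(1+\langle e_a,e_b\rangle)$, because $\|\xi\|^2\le2(1+\delta)^2/(1+4\delta)\le2(1-\delta)$.

**Step 4: slicing along the nearest hyperplane.** Let $b$ minimize $h_b$. There are at most $n$ indices and $\sum_a\phi(h_a)\ge n$, so $h_b=1-\tau$ with $0\le\tau<\delta$. Apply Step 2 with $B=\{b\}$ and $\xi=h_be_b$. Then $\chi=(1-\mu)\chi_0$, where
$$\chi_0=\sqrt{\frac{n-2}n},\qquad(1-\mu)^{-2}=1+\frac{(n-\ell)(2\tau-\tau^2)}{n(\ell-1)}.$$
In particular, $\tau/(2\ell)\le\mu\le\tau$. Put
$$\nu=\frac1{n-1}\le\frac\delta\ell,\qquad\rho_a=\langle e_a,e_b\rangle,\qquad s_a=\rho_a+\nu,\qquad\epsilon_a=|h_a-1|+\tau\le2\delta,$$
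and $\lambda=(1-\mu)\big((1-\nu^2)^{-1}-\tau\big)\in[0.9,1.1]$. For $a\ne b$ we have $s_a\le5\delta$. We also have
$$\Big|\frac{\omega_a}{1-\eta^2}-1\Big|\le\frac{5\epsilon_a}\ell. \tag{B.11}$$

We claim that for $a\ne b$,
$$\phi(h_a')\ge\phi(h_a)+\psi_a\Big[\frac\mu2+\frac{\lambda\,\omega_as_a}{1-\eta^2}-\frac{C\delta\,\epsilon_a}\ell\Big], \tag{B.12}$$
with strict inequality if $s_a\ne0$.

If $s_a<-5\delta$, the right side is at most $\psi_a(2\delta/Q+\delta/2-5\delta/2)<0$, and the claim holds. Now let $|s_a|\le5\delta$, and drop the index $a$. By (B.6),
$$\frac{h'}{1-\mu}=\chi_0\sqrt{\frac{1-\rho}{1+\rho}}+\chi_0\,\frac{h-1+\tau\rho}{\sqrt{1-\rho^2}}.$$
Expansion at $\rho=-\nu$ shows that the first term is $1-s/(1-\nu^2)+O(s^2)$. The second term is $h-1+\tau s+O(s^2+\epsilon\nu)$. Therefore
$$\Delta:=h-h'=\mu h+\lambda s+O(s^2+\epsilon\nu). \tag{B.13}$$
For small $\delta$, this implies $|\Delta|\le C\delta$ and $s^2\le C(\Delta^2+\mu^2+\epsilon\nu)$.

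Let $g=1+\delta-h\in(0,2\delta)$. Bernoulli's inequality gives $(1+x)^Q\ge1+Qx+Qx^2/2$ for $x\ge-1$. So if $\Delta\ge-g$, then
$$\phi(h')\ge\phi(h)+\psi(h)\big(\Delta+\Delta^2/(2g)\big).$$
If $\Delta<-g$, then $\phi(h')=0\ge\phi(h)+\psi(h)(\Delta+|\Delta|/2)$ by (B.1). In both cases, for small $\delta$,
$$\frac{\phi(h')-\phi(h)}{\psi(h)}\ \ge\ \Delta+\frac{\Delta^2}{C\delta}\ \ge\ \frac\mu2+\lambda s+s^2-C\epsilon\nu .$$
The last inequality uses (B.13), the bound on $s^2$, and $\mu\le\delta$. Together with (B.11) and $\nu\le\delta/\ell$, this proves the claim.

To sum (B.12), we need two estimates. Let $P=\sum_a\psi_a$, so that $P\ge n$ by (B.1). Convexity gives $\psi_a(h_a-1)\le1-\phi(h_a)$, and hence $\sum_a\psi_a(h_a-1)\le0$. Since $|h_a-1|\le h_a-1+2\tau$, it follows that
$$\sum_a\psi_a\epsilon_a\le3\tau P. \tag{B.14}$$

For the second estimate, pad the list $(h_a)$ to length $n$ with the value $1+\delta$, at which $\phi=\psi=0$. We have $\phi(h)\le1-(h-1)$ on $[1,1+\delta]$, and $\phi\le1+C_\phi\tau$ on $[1-\tau,1]$. Thus $\sum_a\phi(h_a)\ge n$ implies $\sum_a|h_a-1|\le C_\phi\tau n$ for the padded list.

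The function $W(h)=\psi(h)(1-\eta^2h^2)$ is $C_\phi$-Lipschitz. By (B.2),
$$\Big|\sum_{a\ne b}\psi_a\omega_as_a\Big|=\Big|\frac1{n-1}\sum_{a\ne b}W(h_a)-W(h_b)\Big|\le C_\phi\tau, \tag{B.15}$$
because both terms in the middle are within $C_\phi\tau$ of $W(1)$.

Now sum (B.12), using (B.14), (B.15) and $\phi(h_b)\le1+C_\phi\tau$. For small $\delta$ and large $K$,
$$\sum_{a\ne b}\phi(h_a')\ \ge\ n-1+\tau\Big[\Big(\frac14-C\delta\Big)\frac P\ell-C_\phi\Big]\ \ge\ n-1+\tau. \tag{B.16}$$
This contradicts (B.7). ∎

*Proof of Theorem 2.7.* Put $n=j$, $\ell=i$ and $\eta=\eta(n,\ell)$. Proposition B.1 with $e_a=v_a$ and all $h_a=1$ gives $c(\ell,n)\ge\eta^2$. The sum of any $\ell$ vertices of the regular simplex has length $\ell\eta$, so the simplex has $\kappa_\ell\le\eta$. This proves the formula.

For uniqueness, suppose that $\kappa_\ell(\mathbf v)=\eta$, and consider the same half-spaces. No point of the *open* unit ball lies in $\ell$ of them. By (A.2) and Theorem 2.3(b), $\kappa_{2\ell-1}(\mathbf v)<\eta$, so no point of the closed ball lies in $2\ell-1$ of them.

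Step 1 therefore applies, with the bound $2\ell\sup\phi<n$ at infinity. The Lorentz transformation preserves the property of the open ball. Estimate (B.4) persists because $c(\ell,4\ell)>\eta^2/9$ is strict.

In Step 2, (B.7) holds with $\le$ in place of $<$. Otherwise we could apply Proposition B.1 to the values $(1+\varepsilon)h_a'$ for small $\varepsilon>0$, and divide the resulting $y$ by $1+\varepsilon$. This would give a point of the open ball in $\ell$ half-spaces. Step 3 is unchanged.

In Step 4, (B.16) now forces $\tau=0$. Thus all $n$ half-spaces are present and every $h_a=1$. The right sides of (B.12) then sum to $n-1$, so equality holds in each, and $s_a=0$ for all $a\ne b$. Any index may serve as $b$, so the transformed normals form a regular simplex.

Both before and after the transformation, $[w_a,w_b]=(\langle e_a,e_b\rangle-\eta^2)/(1-\eta^2)$. Since the Lorentz form is preserved, $\mathbf v$ is a regular simplex too. ∎

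*Proof of Corollary 2.8.* We have $r_k^2=(1-\varrho_k)(k-1)/k$ and $1-c(i,j)=(i-1)j/(i(j-1))$. Hence (A.2) reads $\varrho_j\le\varrho_i$.

If equality holds, the vectors $\hat p_s$ in the proof of (A.2) attain $c(i,j)$, so they form a regular simplex. They sum to zero, and therefore their nonnegative last coordinates vanish. The corresponding $j$ vectors $v_s$ are thus equidistant. ∎

## Appendix C: Proofs of Section 3

*Proof of Proposition 3.1.* (a) Call $f:\mathbb I_q\to\mathbb I_d$ *admissible* if $\mathbb P(A_{b,f(b)}>0\ \forall b)>0$. Let $\Sigma$ be the Gram matrix of $\mathbf v$, and write $\mathbf Z_f=(Z_{f(b)})_{b}$ and $\mathbf v_f=(v_{f(b)})_b$. By (2.1) and (A.1),
$$\mathbb P\big((\mathbf Z_f)_{(k)}>t\big)=t^{-\alpha/\kappa_k(\mathbf v_f)^2+o(1)}.$$

For admissible $f$ and some $\varepsilon>0$, we have $\mathbf X\ge\varepsilon\mathbf Z_f$ on an event of positive probability that depends only on $\mathbf A$. Conversely, let $M$ bound the entries of $\mathbf A$, and assign to each bank the asset with the largest loss among those it holds. This assignment $f$ is almost surely admissible, and $\mathbf X\le dM\,\mathbf Z_f$. There are finitely many $f$, so (a) holds with
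$$1-\alpha/\alpha_k^X=\min_{f\text{ admissible}}r_k(\mathbf v_f)^2. \tag{C.1}$$

(b) Given $\mathbf A$ and the other assets, each $Z_s$ has an atomless law. Hence $X_{(i)}$ has a continuous distribution. So $t=\mathrm{VaR}_\gamma(X_{(i)})$ satisfies $\mathbb P(X_{(i)}>t)=\gamma$ and $t=\gamma^{-1/\alpha_i^X+o(1)}$. For fixed $y>0$,
$$\mathbb P\big(X_{(j)}>\max(y,1)\,t\big)\le\mathbb P\big(X_{(j)}>yt,\ X_{(i)}>t\big)\le\mathbb P\big(X_{(j)}>yt\big).$$
Thus $\mathbb P(X_{(j)}>yt\mid X_{(i)}>t)=\gamma^{\beta_{ij}+o(1)}$. Comparing this with $\gamma^\beta$ for each $y$ proves (b).

(c) Choose $f$ attaining (C.1) for $k=j$, and apply (A.2) to $\mathbf v_f$. This gives
$$1-\alpha/\alpha_i^X\le(1-c(i,j))\,(1-\alpha/\alpha_j^X),$$
which is the claimed inequality. Sharpness follows from Theorem 2.2 by taking $d=q$ and $\mathbf A$ to be the identity matrix. ∎
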